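\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title[Volume asymptotics for largest small polyhedra]
{Volume Asymptotics for Largest Small Polyhedra with a Given Number of Edges}
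\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the largest volume of a convex polyhedron in \(\R^3\) with
diameter at most one and at most \(k\) edges is
\[
\frac\pi6-\frac{5\pi^2}{12k}+o\Bigl(\frac1k\Bigr)\qquad(k\to\infty).
\]
We also describe every sequence of such polyhedra that attains this
expansion. All but \(o(k)\) faces are asymptotically squares of side
\(\sqrt{2\pi/k}\), and each of these faces has its own opposite vertex, at
distance \(1-o(1/k)\) from its four corners. This is an asymptotic analogue
in space of Reinhardt's theorem on largest small polygons.

When the number of vertices is bounded by \(n\) instead, we show that the
least volume deficit from \(\pi/6\) lies between \(1.741/n\) and \(1.900/n\)
for large \(n\), and that square patterns are no longer optimal. The exact
constant for this second problem remains open. The lower bounds for the
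deficit come from nonnegative multipliers for the diameter constraints that
are constructed without knowledge of the diameter graph.
\end{abstract}

\maketitle

\section{Prelude}

How much volume can a convex polyhedron enclose if it has diameter at most one
and is allowed only \(k\) edges? We call a convex polyhedron of diameter at
most one small. By the isodiametric inequality, its volume \(\Vcal(P)\) is less
than \(\pi/6\), so the question is to find the least value of the deficit
\(\eps(P)=\pi/6-\Vcal(P)\).

In the plane, Reinhardt showed in 1922 that regular polygons give the answer
when the number of sides is odd \cite{reinhardt}. Graham solved the case of six
sides \cite{graham}, and Foster and Szab\'o found the diameter graph of a
maximiser for each even \(n\ge6\) \cite{fosterszabo}. A recent preprint of
Trela establishes uniqueness for even \(n\ge8\) \cite{trela}. Ayala Hoffmann
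and L\'opez Guti\'errez certified quadratic local stability of stationary
polygons with that graph for even \(6\le n\le64\) \cite{ayalalopez}.
Reinhardt's theorem and monotonicity in \(n\) already show that the largest
area is
\[
\frac\pi4-\frac{5\pi^3}{48n^2}+O(n^{-3}).
\]
The deficit is asymptotically \(5/8\) of that of the best \(n\)-gon inscribed
in a circle of diameter one. The gain comes from placing each vertex opposite
the middle of a side, which leaves room for a dilation.

Much less is known in higher dimensions, where the problem was proposed by
Graham \cite{graham} for a given number of vertices. Kind and Kleinschmidt
treated \(d+2\) vertices in \(\R^d\) \cite{kindkleinschmidt}, and Klein and
Wessler treated \(d+3\) \cite{kleinwessler}. In \(\R^3\) these results cover
five and six vertices. Pegg has collected computed candidates with up to
\(128\) vertices \cite{pegg}. For polyhedra of large complexity, the closest
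results we know concern the ball of diameter one and its inscribed polyhedra.
With \(n\) vertices, their least deficit is asymptotic to
\(\pi^2/(2\sqrt3\,n)\), by work of Fejes T\'oth \cite{fejestoth} and Gruber
\cite{gruber}. With \(k\) edges it is asymptotic to \(2\pi^2/(3k)\), and the
typical faces are squares, by a theorem of B\"or\"oczky, Gomis and Tick
\cite{bgt}. These results supply competitors for the diameter problem, but a
small polyhedron need not lie in a ball of diameter one, and its constraints
couple opposite parts of its boundary.

We solve the diameter problem asymptotically for a given number of edges. Let
\(\eps_k\) be the infimum of the deficit over small polyhedra with at most
\(k\) edges. Theorem~\ref{thm:main} states that
\[
\lim_{k\to\infty}k\eps_k=\frac{5\pi^2}{12}.
\]
The ratio to the inscribed deficit is again \(5/8\). The geometry behind the
planar gain also persists. In every asymptotically optimal sequence, almost
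all faces are nearly congruent squares, and almost every vertex lies opposite
one of them, as in Figure~\ref{fig:grids}.

In the plane it makes no difference whether we count edges or vertices. In
space the two problems separate. For the corresponding infimum \(\eps'_n\) over
small polyhedra with at most \(n\) vertices, Theorem~\ref{thm:vertices} gives
\[
\frac{11}{12}\cdot\frac{\pi^2}{3\sqrt3}-o(1)\le n\eps'_n\le
\frac{\pi^2}{3\sqrt3}+o(1).
\]
It also shows that asymptotically optimal polyhedra eventually have more than
\(1.45n\) faces, whereas a square pattern has about \(n\). We do not determine
the exact constant in this case. All our results on volume are asymptotic, and
they do not identify the maximiser for any given \(k\) or \(n\).

Our starting point is the mechanism of the stability estimate in
\cite{ayalalopez}. There, the area lost relative to a stationary polygon is
written as a sum of constraint slacks \(1-|x_i-x_j|^2\), weighted by positive
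multipliers, plus a quadratic form. In space we have neither a stationary
configuration nor a diameter graph to start from. We therefore build
multipliers from the competitor itself. Given two nearly antipodal boundary
points, we move the first to a vertex of its face and distribute the second
over the vertices of its own face. Averaging the resulting constraints bounds
the deficit from below by a second moment of the faces. This step also uses the
expansion of nearly spherical sets in spherical harmonics, as in Fuglede
\cite{fuglede}.

To estimate the moment, we follow the method of Fejes T\'oth \cite{fejestoth}
and cut the faces into triangles. A face by face estimate does not give the
sharp constant, because regular pentagons perform slightly better than squares.
We remove their advantage by using the angle sums at the vertices, with a
separate correction at vertices of degree three.

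\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\draw[line width=0.6pt] (0,0) grid (3,3);
\begin{scope}[shift={(0.5,0.5)}]
\draw[blue!75!black,line width=0.6pt] (0,0) grid (3,3);
\end{scope}
\foreach \x/\y in {1/1,2/1,2/2,1/2}{
  \draw[orange,line width=1.1pt] (1.5,1.5)--(\x,\y);
  \fill (\x,\y) circle (1.6pt);}
\fill[blue!75!black] (1.5,1.5) circle (1.8pt);
\end{tikzpicture}
\caption{Two opposite patches of the square construction of
Section~\ref{sec:lattices}, seen along the line joining them. The near patch is
black and the far patch is blue. The orange segments cross the polyhedron and
have length \(1-o(1/k)\).}
\label{fig:grids}
\end{figure}

Section~\ref{sec:sectors} introduces the moment, and
Section~\ref{sec:deficit} compares it with the deficit.
Section~\ref{sec:inequalities} bounds the moment in terms of the face numbers.
Section~\ref{sec:lattices} contains the constructions, and
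Section~\ref{sec:main} states and proves the main results.

\section{Small polyhedra and their sectors}
\label{sec:sectors}

We write \(|x|\) for the Euclidean norm of a vector and \(|F|\) for the area of
a subset of a surface.

\begin{definition}
A polyhedron is a convex polytope \(P\subset\R^3\) with nonempty interior. Its
numbers of vertices, edges and faces are \(f_0,f_1,f_2\), its volume is
\(\Vcal(P)\), and its surface area is \(\Scal(P)\). It is small if
\(|x-y|\le1\) for all \(x,y\in P\), and its deficit is then
\[
\eps(P)=\frac\pi6-\Vcal(P)>0.
\]
\end{definition}

\begin{remark}\label{rem:cauchy}
Each planar projection of a small polyhedron has area at most \(\pi/4\), by the
planar isodiametric inequality. Cauchy's formula expresses the surface area as
four times the mean projected area, so \(\Scal(P)\le\pi\). See
\cite{gruberbook} for these classical facts, and \cite{mpp} for the use of this
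bound in isodiametric stability.
\end{remark}

\begin{definition}
Let \(F\) be a face with area centroid \(c\). A sector of \(F\) is a triangle
\(T=\conv\{c,x,x'\}\), where \([x,x']\) is a side of \(F\). Its apex is \(c\)
and its base is \([x,x']\). Set
\[
m_T=\frac{x+x'}2-c,\qquad s_T=\frac{x'-x}2.
\]
The moments of \(F\) and of \(P\) are
\[
\Mcal(F)=\sum_{T\subset F}|T|\Bigl(\frac23|m_T|^2+|s_T|^2\Bigr),
\qquad
\Mcal(P)=\sum_F\Mcal(F).
\]
\end{definition}

A polyhedron has \(2f_1\) sectors. They give two ways of passing from a
boundary point to the vertices.

\begin{definition}\label{def:kernels}
The median from \(c\) cuts the sector \(\conv\{c,x,x'\}\) into two halves. Put
\(X(z)=x\) on the half containing \(x\) and \(X(z)=x'\) on the other half,
resolving ties by any fixed rule. Write \(d(z)=X(z)-z\).

For a vertex \(x\) of \(F\), let \(\mu_x\) be the total area of the two sectors
of \(F\) containing \(x\), divided by \(2|F|\). These numbers form a
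probability vector \(\mu\) on the vertices of \(F\). If
\(z=\alpha_0c+\alpha x+\alpha'x'\) in barycentric coordinates of a sector, set
\[
p(z)=\alpha_0\mu+\alpha\mathbf 1_x+\alpha'\mathbf 1_{x'},
\]
where \(\mathbf 1_x\) is the unit mass at \(x\). We denote the entries of this
probability vector by \(p_x(z)\), and put
\[
\var(z)=\sum_xp_x(z)|x-z|^2.
\]
\end{definition}

These functions are defined almost everywhere on \(\partial P\), which suffices
for our purposes.

\begin{lemma}\label{lem:moments}
Let \(F\) be a face with centroid \(c\). Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\sum_xp_x(z)\,x=z\) on \(F\), and \(\int_Fd\,dS=0\).
\item The integrals over \(F\) of \(|z-c|^2\), \(|d|^2\) and \(\var\) are each
at most \(\Mcal(F)\).
\item For any choice of origin in \(\R^3\),
\[
\int_F\bigl(4\langle z,d\rangle+|d|^2+\var\bigr)\,dS=2\Mcal(F).
\]
\end{enumerate}
\end{lemma}

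\begin{proof}
Take \(c\) as the origin. The centroid of \(T\) is \(\frac23m_T\), so
\(\sum_T|T|m_T=0\). Hence
\[
\int_FX\,dS=|F|\sum_x\mu_xx=\sum_T|T|m_T=0=\int_Fz\,dS,
\]
which gives both parts of (i). In particular, the integral in (iii) does not
depend on the origin.

The mean of \(|z|^2\) over a triangle with vertices \(0,a,b\) is
\(\frac16(|a|^2+|b|^2+\langle a,b\rangle)\). Thus the mean of \(|z|^2\) over
\(T\) is \(\frac12|m_T|^2+\frac16|s_T|^2\), and the means of \(|d|^2\) over its
two halves are
\(\frac16|m_T|^2+\frac12|s_T|^2\pm\frac12\langle m_T,s_T\rangle\). With
\[
U=\sum_T|T||m_T|^2,\qquad W=\sum_T|T||s_T|^2,
\]
we obtain
\[
\int_F|z|^2\,dS=\frac U2+\frac W6,\qquad
\int_F|d|^2\,dS=\frac U6+\frac W2,\qquad
\int_F|X|^2\,dS=U+W.
\]
Each barycentric coordinate has mean \(1/3\) on a sector, so
\(\int_Fp_x\,dS=\frac13|F|\mu_x+\frac23|F|\mu_x=|F|\mu_x\). This is also the
area of the part of \(F\) on which \(X=x\). Using (i),
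\[
\int_F\var\,dS=\int_F\bigl(|X|^2-|z|^2\bigr)\,dS=\frac U2+\frac{5W}6.
\]
Since \(\Mcal(F)=\frac23U+W\), this proves (ii). Finally,
\(2\langle z,d\rangle=|X|^2-|z|^2-|d|^2\) has integral \((U+W)/3\). The
integral in (iii) is therefore
\[
\frac23(U+W)+\Bigl(\frac U6+\frac W2\Bigr)+\Bigl(\frac U2+\frac{5W}6\Bigr)
=\frac43U+2W.\qedhere
\]
\end{proof}

\section{Multipliers and the volume deficit}
\label{sec:deficit}

In this section, \(P\) runs through a sequence of small polyhedra with
\(\eps=\eps(P)\to0\), and asymptotic notation refers to this sequence. We place
the centroid of \(P\) at the origin and write
\[
\partial P=\{\rho(u)u:u\in\Sph\},\qquad \rho=\frac12+w.
\]
The area element of the unit sphere \(\Sph\) is \(du\), the operators
\(\nabla\), \(\dv\) and \(\Delta\) are those of \(\Sph\), and
\(\lVert\cdot\rVert\) is the norm of \(L^2(du)\).

By the Blaschke selection theorem and the equality case of the isodiametric
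inequality, \(P\) converges to the ball of radius \(1/2\) about the origin.
Thus \(w\to0\) uniformly. At \(z=\rho(u)u\) in the interior of a face, the
outer unit normal and the area element are
\[
\nu=\frac{\rho u-\nabla w}{\sqrt{\rho^2+|\nabla w|^2}},
\qquad
dS=\rho\sqrt{\rho^2+|\nabla w|^2}\,du.
\]
Convexity gives \(\langle z,\nu\rangle\ge\min\rho\), so
\(\langle u,\nu\rangle\to1\) uniformly. Consequently,
\begin{equation}\label{eq:radial}
\sup|\nabla w|\to0,\qquad |u-\nu|=O(|\nabla w|),\qquad
dS=\Bigl(\frac14+o(1)\Bigr)du,
\end{equation}
uniformly on \(\Sph\). In particular, \(\Scal(P)\to\pi\). Note that
\eqref{eq:radial} uses only convexity and the uniform convergence of \(w\).
Expanding \(\Vcal(P)=\frac13\int\rho^3\,du\) gives
\begin{equation}\label{eq:volume}
\int w\,du=-4\eps-(2+o(1))\lVert w\rVert^2.
\end{equation}
We write \(w=\sum_{j\ge0}w_j\), where \(w_j\) is a spherical harmonic of degree
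\(j\), so that \(\lVert\nabla w\rVert^2=\sum_jj(j+1)\lVert w_j\rVert^2\).

The next lemma is a special case of the estimates of Fuglede \cite{fuglede}. We
include its short proof.

\begin{lemma}\label{lem:apriori}
We have \(\lVert w\rVert^2+\lVert\nabla w\rVert^2=O(\eps)\) and
\(\lVert w_0\rVert=O(\eps)\).
\end{lemma}

\begin{proof}
By \eqref{eq:volume}, \(\lVert w_0\rVert=O(\eps+\lVert w\rVert^2)\). The
centroid condition \(\int\rho^4u\,du=0\) gives
\(\lVert w_1\rVert=O(\lVert w\rVert^2)\). Since \(j(j+1)\ge6\) for \(j\ge2\)
and \(\lVert w\rVert\to0\), it follows that
\[
\lVert w\rVert^2\le\Bigl(\frac16+o(1)\Bigr)\lVert\nabla w\rVert^2+O(\eps^2).
\]
Remark~\ref{rem:cauchy} and the formula for \(dS\) give
\[
0\ge\Scal(P)-\pi
=\int w\,du+\lVert w\rVert^2+\Bigl(\frac12+o(1)\Bigr)\lVert\nabla w\rVert^2.
\]
Substituting \eqref{eq:volume}, we find
\[
4\eps\ge\Bigl(\frac12+o(1)\Bigr)\lVert\nabla w\rVert^2-(1+o(1))\lVert w\rVert^2
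\ge\Bigl(\frac13+o(1)\Bigr)\lVert\nabla w\rVert^2-O(\eps^2).
\]
Hence \(\lVert\nabla w\rVert^2=O(\eps)\), and the other two bounds follow.
\end{proof}

\begin{definition}
For a bi-Lipschitz homeomorphism \(\Theta\) of \(\partial P\), the slack at
\(y\in\partial P\) is
\[
\sigma(y)=\sum_xp_x(y)\bigl(1-|X(\Theta y)-x|^2\bigr).
\]
\end{definition}

Since \(P\) is small, \(\sigma\ge0\). Its integral is a combination of the
diameter constraints with nonnegative multipliers:
\[
\int_{\partial P}\sigma\,dS=\sum_{a,x}\lambda_{ax}\bigl(1-|a-x|^2\bigr),
\qquad
\lambda_{ax}=\int_{\{X\circ\Theta=a\}}p_x\,dS.
\]
We shall take \(\Theta\) close to the antipodal map. A small displacement is
needed to absorb the term \(\lVert w\rVert^2\) in \eqref{eq:volume}, which may
be of the same order as \(\eps\).

\begin{theorem}\label{thm:deficit}
Along any sequence of small polyhedra with \(\eps(P)\to0\), there are
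bi-Lipschitz homeomorphisms \(\Theta\) of \(\partial P\), with area Jacobians
tending uniformly to \(1\), such that
\[
\Mcal(P)+\frac12\int_{\partial P}\sigma\,dS\le(2+o(1))\,\eps(P).
\]
\end{theorem}

\begin{proof}
Write \(\Mcal=\Mcal(P)\) and fix an integer \(L\ge1\). Until the last
paragraph, the terms \(O(\cdot)\) and \(o(\cdot)\) may depend on \(L\). Set
\[
\widetilde w(u)=w(-u),\qquad g(u)=\sum_{j=1}^Lw_j(-u),\qquad
\xi=4\nabla g,\qquad \Psi(u)=\frac{u+\xi(u)}{|u+\xi(u)|}.
\]
The function \(g\) lies in a fixed finite dimensional space, so
Lemma~\ref{lem:apriori} gives \(\lVert\xi\rVert_{C^2}=O(\sqrt\eps)\). Thus
\(\Psi\) is eventually a diffeomorphism of \(\Sph\). It satisfies
\(|\Psi(u)-u|\le|\xi(u)|\), its Jacobian is \(1+\dv\xi+O(\eps)\), and the
Jacobian of its inverse is \(1-\dv\xi+O(\eps)\). Therefore
\begin{equation}\label{eq:shift}
\int\widetilde w\circ\Psi\,du
=\int\widetilde w\,(1-4\Delta g)\,du+o(\eps)
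=\int w\,du+4\lVert\nabla g\rVert^2+o(\eps).
\end{equation}

For \(u\in\Sph\), put \(\rho=\rho(u)\) and \(\rho'=\rho(-\Psi(u))\), and
consider the two boundary points
\[
z=\rho u,\qquad y=-\rho'\Psi(u).
\]
Define \(\Theta\) by \(\Theta y=z\). By \eqref{eq:radial}, the area elements at
\(z\) and at \(y\) are both \((\frac14+o(1))du\), so the Jacobian of \(\Theta\)
tends uniformly to \(1\). The vector \(p(y)\) has mean \(y\) by
Lemma~\ref{lem:moments}(i), whence \(\sigma(y)=1-|X(z)-y|^2-\var(y)\). With
\(d=d(z)\), this is the exact identity
\begin{equation}\label{eq:exact}
\sigma(y)+\bigl[2\langle z-y,d\rangle+|d|^2+\var(y)\bigr]=1-|z-y|^2.
\end{equation}
We integrate it with respect to \(du\).

For the right side,
\[
|z-y|^2=(\rho+\rho')^2-\rho\rho'|\Psi-u|^2
\ge1+2w+2\,\widetilde w\circ\Psi-\Bigl(\frac14+o(1)\Bigr)|\xi|^2.
\]
Using \eqref{eq:shift}, then \eqref{eq:volume} and Lemma~\ref{lem:apriori}, we
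obtain
\begin{align*}
\int\bigl(1-|z-y|^2\bigr)du
&\le-4\int w\,du-4\lVert\nabla g\rVert^2+o(\eps)\\
&=16\eps+8\lVert w\rVert^2-4\lVert\nabla g\rVert^2+o(\eps).
\end{align*}
Now \(\lVert\nabla g\rVert^2\ge2\sum_{j=1}^L\lVert w_j\rVert^2\), while
\(\lVert w_0\rVert^2=O(\eps^2)\) and
\(\sum_{j>L}\lVert w_j\rVert^2\le L^{-2}\lVert\nabla w\rVert^2\). Hence, with a
constant \(C\) independent of \(L\),
\begin{equation}\label{eq:right}
\int\bigl(1-|z-y|^2\bigr)du\le\bigl(16+CL^{-2}+o(1)\bigr)\eps.
\end{equation}

For the bracket in \eqref{eq:exact}, the relation
\(z-y=(1+\rho'/\rho)z+\rho'(\Psi-u)\) gives
\begin{equation}\label{eq:cross}
2\langle z-y,d\rangle
=(4+o(1))\langle z,d\rangle+(1+o(1))\langle\Psi-u,d\rangle,
\end{equation}
uniformly in \(u\). The vector \(d\) is parallel to the face containing \(z\),
so \(\langle z,d\rangle=\rho\langle u-\nu,d\rangle\). By the Cauchy--Schwarz
inequality, \eqref{eq:radial}, Lemma~\ref{lem:apriori} and
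Lemma~\ref{lem:moments}(ii),
\[
\int_{\partial P}\bigl(|\langle z,d\rangle|+|\langle\Psi-u,d\rangle|\bigr)dS
=O\bigl(\sqrt{\eps\Mcal}\bigr)=O(\eps+\Mcal).
\]
The terms \(o(1)\) in \eqref{eq:cross} and in the area elements therefore
contribute \(o(\eps+\Mcal)\) to the integral of the bracket.

The function \(\zeta(z)=\Psi(z/|z|)-z/|z|\) has derivative \(O(\sqrt\eps)\) on
\(\{|z|\ge1/4\}\), a set which eventually contains every face. On a face \(F\)
with centroid \(c\), parts (i) and (ii) of Lemma~\ref{lem:moments} give
\[
\int_F\langle\Psi-u,d\rangle\,dS
=\int_F\langle\zeta(z)-\zeta(c),d\rangle\,dS
=O(\sqrt\eps)\,\Mcal(F).
\]
The sum of these integrals is \(o(\Mcal)\). Thus the integral of the bracket
with respect to \(du\) equals
\[
4\int_{\partial P}\bigl(4\langle z,d\rangle+|d|^2+\var\bigr)dS+o(\eps+\Mcal)
=8\Mcal+o(\eps+\Mcal),
\]
by Lemma~\ref{lem:moments}(iii). Together with \eqref{eq:exact} and
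\eqref{eq:right}, this yields
\[
(8+o(1))\Mcal+(4+o(1))\int_{\partial P}\sigma\,dS
\le\bigl(16+CL^{-2}+o(1)\bigr)\eps.
\]

This estimate and the convergence of the Jacobians hold for every fixed \(L\).
Letting \(L\) tend to infinity sufficiently slowly along the sequence completes
the proof.
\end{proof}

\section{Sector inequalities and face numbers}
\label{sec:inequalities}

The results of this section are valid for every polyhedron, with no assumption
on its diameter.

\begin{definition}
The efficiency of a sector \(T\) is the scale invariant quantity
\[
R(T)=\frac{|T|}{\frac23|m_T|^2+|s_T|^2}.
\]
We write \(N(P)=\sum_TR(T)\), the sum being over all sectors of \(P\).
\end{definition}

Since \(\Mcal(P)=\sum_T|T|^2/R(T)\), expanding the square shows that
\begin{equation}\label{eq:cs}
\Mcal(P)=\frac{\Scal(P)^2}{N(P)}+\sum_T\frac{(|T|-\lambda R(T))^2}{R(T)},
\qquad\lambda=\frac{\Scal(P)}{N(P)}.
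\end{equation}
We therefore seek upper bounds for \(N(P)\). Define
\[
h(\gamma)=\frac{3\sin\gamma}{5-\cos\gamma}\qquad(0\le\gamma\le\pi).
\]
Its derivatives are
\[
h'(\gamma)=\frac{3(5\cos\gamma-1)}{(5-\cos\gamma)^2},\qquad
h''(\gamma)=-\frac{3\sin\gamma\,(23+5\cos\gamma)}{(5-\cos\gamma)^3}.
\]
Thus \(h\) is strictly concave, with maximum \(\sqrt{3/8}<0.613\).

\begin{lemma}\label{lem:shape}
Let \(T\) be a sector with apex angle \(\gamma\) and base angles
\(\theta,\theta'\). Put \(t=\tan(\gamma/2)\) and
\(\tau=\tan((\theta-\theta')/2)\). Then
\begin{equation}\label{eq:shape}
\frac1{R(T)}\ge\frac1{h(\gamma)}+\frac53\tau^2(t+t^3),
\qquad
\frac1{h(\gamma)}=\frac2{3t}+t.
\end{equation}
In particular, \(R(T)\le h(\gamma)\).
\end{lemma}

\begin{proof}
Let \(r,r'\) be the lengths of the sides at the apex. Then
\[
|m_T|^2+|s_T|^2=\frac{r^2+r'^2}2,\qquad
|m_T|^2-|s_T|^2=rr'\cos\gamma,\qquad
|T|=\frac{rr'\sin\gamma}2,
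\]
so that
\[
\frac1{R(T)}=\frac{5-\cos\gamma}{3\sin\gamma}
+\frac{5(r-r')^2}{6rr'\sin\gamma}.
\]
The law of tangents gives \(|r-r'|/(r+r')=|\tau|t\), and hence
\((r-r')^2/(rr')\ge4\tau^2t^2\). It remains to substitute
\(\sin\gamma=2t/(1+t^2)\) and \(\cos\gamma=(1-t^2)/(1+t^2)\).
\end{proof}

The sectors of a square have efficiency \(h(\pi/2)=3/5\), while those of a
regular pentagon have efficiency \(h(2\pi/5)=0.608\ldots\). We shall show that
the average over a polyhedron is nevertheless at most \(3/5+O(1/f_1)\). The
main estimate concerns sectors with unequal base angles.

\begin{lemma}\label{lem:mixed}
Every sector with base angles \(\theta,\theta'\) satisfies
\[
R(T)\le\frac3{25}\bigl(5.26-(\theta-\theta')\bigr).
\]
\end{lemma}

\begin{proof}
Write \(R=R(T)\) and \(\delta=\theta-\theta'\). If \(\delta\le0\), the right
side exceeds \(0.63>R\). Assume that \(0<\delta<\pi\), so that
\(\tau=\tan(\delta/2)>0\). The assertion is equivalent to
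\begin{equation}\label{eq:goal}
\frac3{8R^2}\,(5.26-\delta)^2\ge\frac{625}{24}.
\end{equation}

Suppose first that \(\tau\le1/2\). From \((t^2-\frac35)^2\ge0\) we get
\(t^3\ge\frac65t-\frac9{25t}\), and \eqref{eq:shape} gives
\[
\frac1R\ge\Bigl(\frac23-\frac35\tau^2\Bigr)\frac1t
+\Bigl(1+\frac{11}3\tau^2\Bigr)t.
\]
By the inequality of arithmetic and geometric means,
\[
\frac3{8R^2}\ge\Bigl(1-\frac9{10}\tau^2\Bigr)\Bigl(1+\frac{11}3\tau^2\Bigr)
=1+\frac{83}{30}\tau^2-\frac{33}{10}\tau^4.
\]
Since \(\delta\le2\tau\), it suffices to prove that
\[
\varphi(\tau)=1+\frac{83}{30}\tau^2-\frac{33}{10}\tau^4
-\frac{625}{24(5.26-2\tau)^2}
\]
is positive on \([0,1/2]\). Evaluation of this rational function and its
derivatives gives
\[
\varphi(0.17)>0.0013,\qquad 0<\varphi'(0.17)<0.0012,\qquad
\varphi''(0.17)>3,\qquad \varphi(1/2)>0.05.
\]
Moreover \(\varphi'''<0\) on \([0,1/2]\), as one sees term by term. Hence there
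is \(\tau_1\in(0.17,1/2]\) such that \(\varphi\) is convex on \([0,\tau_1]\)
and concave on \([\tau_1,1/2]\). On the first interval, \(\varphi\) lies above
its tangent at \(0.17\), so \(\varphi>0.0013-0.17\cdot0.0012>0\). On the
second, it is positive because it is positive at both endpoints.

Suppose now that \(\tau\ge1/2\). Discarding \(t^3\) in \eqref{eq:shape} and
arguing as before gives \(3/(8R^2)\ge1+\frac53\tau^2\). The logarithmic
derivative of
\[
\Phi(\delta)=\Bigl(1+\frac53\tau^2\Bigr)(5.26-\delta)^2
\]
is at least \(\tau-2/(5.26-\delta)\). At \(\tau=1/2\) we have \(\delta<0.93\),
and therefore \(\tau(5.26-\delta)>2\) and \(\Phi>26.5>625/24\). The product
\(\tau(5.26-\delta)\) increases with \(\delta\), since its derivative is
\[
\frac{1+\tau^2}2(5.26-\delta)-\tau\ge\tau(4.26-\delta)>0.
\]
Thus \(\Phi\) is increasing for \(\tau\ge1/2\), and \eqref{eq:goal} follows.
\end{proof}

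\begin{definition}
For a vertex \(x\) of \(P\), set
\[
\psi_x(\theta)=
\begin{cases}
\frac3{25}\bigl(\frac\pi3-\theta\bigr)&\text{if \(x\) has degree \(3\)},\\[3pt]
\frac3{25}\bigl(\theta-\frac\pi4\bigr)&\text{if \(x\) has degree at least \(4\)}.
\end{cases}
\]
The gap of a sector with base angles \(\theta\) at \(x\) and \(\theta'\) at
\(x'\) is
\[
\Gamma(T)=\frac35+\psi_x(\theta)+\psi_{x'}(\theta')-R(T).
\]
\end{definition}

\begin{lemma}\label{lem:gap}
Every sector satisfies \(\Gamma(T)\ge0\), and \(\Gamma(T)\ge2\cdot10^{-4}\) if
an endpoint of its base has degree \(3\). Along any sequence of sectors with
\(\Gamma(T)\to0\), both base angles tend to \(\pi/4\) and \(R(T)\to3/5\).
\end{lemma}

\begin{proof}
If \(x\) has degree \(3\) and \(x'\) has larger degree, then
Lemma~\ref{lem:mixed} gives
\[
\Gamma(T)=\frac3{25}\Bigl(5+\frac\pi{12}-(\theta-\theta')\Bigr)-R(T)
\ge\frac3{25}\Bigl(\frac\pi{12}-0.26\Bigr)>2\cdot10^{-4}.
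\]

If both have degree \(3\), put \(\beta=\gamma-\pi/3\), so that
\(\Gamma(T)\ge\frac35+\frac3{25}\beta-h(\gamma)\). For \(\beta\ge1/8\), this is
at least \(0.615-0.613\). For \(\beta\le1/8\), the tangent bound
\(h(\gamma)\le\frac1{\sqrt3}+\frac29\beta\) gives
\[
\Gamma(T)\ge\frac35-\frac1{\sqrt3}-\frac{23}{225}\beta>0.009.
\]

If both have degree at least \(4\), then
\[
\Gamma(T)=\Bigl[\frac35-\frac3{25}\Bigl(\gamma-\frac\pi2\Bigr)-h(\gamma)\Bigr]
+\bigl[h(\gamma)-R(T)\bigr].
\]
The first bracket is the difference between the tangent to \(h\) at \(\pi/2\)
and \(h\) itself, so both brackets are nonnegative.

A sequence with \(\Gamma(T)\to0\) eventually belongs to the last case. Strict
concavity forces \(\gamma\to\pi/2\), and the second bracket then forces
\(R(T)\to3/5\). Finally, \eqref{eq:shape} gives \(\tau\to0\).
\end{proof}

\begin{proposition}\label{prop:count}
Every polyhedron satisfies
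\begin{equation}\label{eq:edges}
N(P)+\sum_T\Gamma(T)\le\frac65f_1+\frac{12\pi}{25}.
\end{equation}
Moreover, with \(\omega_0=2-15\sqrt3/22=0.819\ldots\),
\begin{equation}\label{eq:weighted}
N(P)\le\frac{12}5\bigl(\omega f_0+(1-\omega)f_2\bigr)
\qquad\Bigl(\frac12\le\omega\le\omega_0\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
At a vertex \(x\) of degree \(q\) there are \(2q\) base angles. Their sum is
\(2\pi-\kappa_x\), where the angle defects \(\kappa_x\) are positive and add up
to \(4\pi\). The sum of \(\psi_x\) over these angles equals
\(\frac3{25}\kappa_x\) if \(q=3\). If \(q\ge4\), it equals
\[
\frac3{25}\Bigl(2\pi-\kappa_x-\frac{q\pi}2\Bigr)\le0.
\]
Summing the definition of \(\Gamma\) over the \(2f_1\) sectors proves
\eqref{eq:edges}. Since \(f_1=f_0+f_2-2\) and \(12\pi/25<12/5\), it also proves
\eqref{eq:weighted} for \(\omega=1/2\).

The apex angles of a face with \(q\) sides add up to \(2\pi\). By Jensen's
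inequality, the efficiencies of its sectors add up to at most
\(H_q=q\,h(2\pi/q)\). This expression is concave in \(q\), with
\(H_3=9\sqrt3/11\) and \(H_4=12/5\). Hence
\[
H_q\le H_4+(q-4)(H_4-H_3)
\]
for every integer \(q\ge3\). The sum of \(q-4\) over all faces is
\(2f_1-4f_2=2f_0-2f_2-4\), so
\[
N(P)\le\frac{12}5f_2+2(H_4-H_3)(f_0-f_2).
\]
As \(2(H_4-H_3)=\frac{12}5\omega_0\), this is \eqref{eq:weighted} for
\(\omega=\omega_0\). The intermediate values follow by linearity.
\end{proof}

\section{Interlaced lattices}
\label{sec:lattices}

We now place points on a sphere so that their antipodes fall at the centres of
lattice cells. The convex hull then has diameter smaller than that of the
sphere and can be dilated.

\begin{proposition}\label{prop:construction}
For all sufficiently large \(n\) there are small polyhedra \(P_n\) and \(P_n'\)
such that:
\begin{enumerate}[label=\textup{(\roman*)}]
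\item \(P_n\) has at most \(n\) vertices and at most \(n\) faces, and
\(n\eps(P_n)\le5\pi^2/24+o(1)\).
\item \(P_n'\) has at most \(n\) vertices, and
\(n\eps(P_n')\le\pi^2/(3\sqrt3)+o(1)\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(\Lambda\subset\R^2\) be the square or the triangular lattice with minimal
distance one. Its cells are the unit squares or unit equilateral triangles of
the associated tiling. The closed circumdisc of a cell contains no lattice
points other than its vertices. Let \(b\) be the centre of one cell, \(r\) its
circumradius, \(D\) the mean of \(r^2-|z-b|^2\) over it, and \(A\) the area per
lattice point. The distance between \(\Lambda\) and \(\Lambda+b\) is \(r\), and
the constants are
\[
\begin{array}{lcccc}
\toprule
\Lambda&A&r^2&D&D-r^2/4\\
\midrule
\text{square}&1&1/2&1/3&5/24\\
\text{triangular}&\sqrt3/2&1/3&1/4&1/6\\
\bottomrule
\end{array}
\]

Let \(\Sigma\) be the sphere of radius \(1/2\) about the origin, and fix a
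small \(\eta>0\). Divide a hemisphere into finitely many geodesic triangles
\(\Omega_i\), so that the triangles \(\pm\Omega_i\) tile \(\Sigma\). Let
\(\phi_i\colon\R^2\to\Sigma\) be the inverse stereographic projection from the
tangent plane at a point of \(\Omega_i\). We take the triangles so small that
\(\phi_i\) changes Euclidean distances by a factor in \([1-\eta,1+\eta]\) on a
neighbourhood of \(\phi_i^{-1}(\Omega_i)\).

For \(\ell>0\), let \(\Omega_i'\) consist of the points of \(\Omega_i\) at
distance at least \(\ell\) from \(\Sigma\setminus\Omega_i\). Put
\[
Z=\bigcup_i\bigl(\Omega_i'\cap\phi_i(\ell\Lambda)\bigr)
\;\cup\;\bigcup_i-\bigl(\Omega_i'\cap\phi_i(\ell(\Lambda+b))\bigr),
\qquad Q=\conv Z.
\]
We let \(\ell\to0\). The constants in \(O(\eta)\) are absolute, while those in
the other error terms may depend on the tiling.

Let \(x,x'\in Z\). If \(x\) and \(-x'\) lie in different tiles, then
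\(|x+x'|\ge\ell\). Otherwise, after exchanging \(x\) and \(x'\) if necessary,
we have \(x\in\Omega_i\cap\phi_i(\ell\Lambda)\) and
\(-x'\in\Omega_i\cap\phi_i(\ell(\Lambda+b))\) for some \(i\). In both cases
\(|x+x'|\ge(1-\eta)r\ell\), and the parallelogram law gives
\begin{equation}\label{eq:diameter}
|x-x'|^2=1-|x+x'|^2\le1-(1-\eta)^2r^2\ell^2.
\end{equation}

We next describe the faces of \(Q\). Every point of \(\Sigma\) is within
\(O(\ell)\) of \(Z\). The plane of a face cuts off an open cap free of points
of \(Z\), so every face has circumradius \(O(\ell)\). Stereographic projection
preserves circles. Thus, whenever the circumdisc of a cell of \(\ell\Lambda\)
is mapped into \(\Omega_i'\), the images of its vertices are coplanar and span
a face of \(Q\). The same holds in \(-\Omega_i'\) for the shifted lattice. We
call these lattice faces.

A vertex at distance more than \(10\ell\) from the tile boundaries is
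surrounded by a full cycle of lattice faces. All other faces therefore lie
within \(O(\ell)\) of the tile boundaries and have total area \(O(\ell)\).
Counting lattice points gives
\[
f_0=(1+O(\eta))\frac{\pi}{A\ell^2}+O(\ell^{-1}).
\]
For the square lattice, there are at least \(f_0-O(\ell^{-1})\) quadrilateral
faces. Triangulating all faces by diagonals produces \(2f_0-4\) triangles, so
in this case \(f_2\le f_0+O(\ell^{-1})\).

The radial function \(\rho\) of \(Q\) tends uniformly to \(1/2\). By
\eqref{eq:radial},
\[
\frac\pi6-\Vcal(Q)=\frac13\int\Bigl(\frac18-\rho^3\Bigr)du
=(1+o(1))\int_{\partial Q}\Bigl(\frac14-|z|^2\Bigr)dS.
\]
On a face with circumcentre \(b_F\) and circumradius \(r_F\), the last
integrand equals \(r_F^2-|z-b_F|^2\). It is \(O(\ell^2)\) on every face. On a
lattice face, the distances between vertices differ from those of a cell of
\(\ell\Lambda\) by factors \(1+O(\eta)\), so its mean is
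\((1+O(\eta))D\ell^2\). Since \(\Scal(Q)\to\pi\),
\[
\Vcal(Q)=\frac\pi6-\bigl(\pi D+O(\eta)+o(1)\bigr)\ell^2.
\]
By \eqref{eq:diameter}, dilating \(Q\) by
\((1-(1-\eta)^2r^2\ell^2)^{-1/2}\) gives a small polyhedron \(P\). The dilation
adds \((\pi r^2/4+O(\eta)+o(1))\ell^2\) to the volume, whence
\[
\eps(P)=\Bigl(\pi\Bigl(D-\frac{r^2}4\Bigr)+O(\eta)+o(1)\Bigr)\ell^2.
\]

Given \(n\), choose \(\ell^2=(1+C\eta)\pi/(An)\), with an absolute constant
\(C\) large enough that the required bounds on \(f_0\) and \(f_2\) hold for
large \(n\). Then
\[
n\eps(P)=\frac{\pi^2}A\Bigl(D-\frac{r^2}4\Bigr)+O(\eta)+o(1).
\]
Letting \(\eta\) tend to zero sufficiently slowly gives (i) for the square
lattice and (ii) for the triangular lattice.
\end{proof}

\section{The main theorem and the optimal shapes}
\label{sec:main}

\begin{theorem}\label{thm:main}
For \(k\ge6\), let \(\eps_k\) be the infimum of \(\eps(P)\) over small
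polyhedra with at most \(k\) edges.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.4\baselineskip]
\item \emph{Largest volume:}
\[
\lim_{k\to\infty}k\eps_k=\frac{5\pi^2}{12}.
\]
\end{enumerate}
Let \(P_k\) be any small polyhedra with at most \(k\) edges such that
\(k\eps(P_k)\to5\pi^2/12\). Then \(P_k\) has \(k/2+o(k)\) vertices and
\(k/2+o(k)\) faces. After \(o(k)\) faces are discarded, the following hold
uniformly for the remaining faces \(F\).
\begin{enumerate}[label=\textup{(\roman*)},start=2,itemsep=0.4\baselineskip]
\item \emph{Square faces:} \(F\) is a quadrilateral whose vertices are within
\(o(k^{-1/2})\) of those of a square of side \(\sqrt{2\pi/k}\).

\item \emph{Opposite vertices:} there is a vertex \(a(F)\) of \(P_k\) such that
\[
|a(F)-x|=1-o(1/k)
\]
for each of the four vertices \(x\) of \(F\), and the map \(F\mapsto a(F)\) is
injective.
\end{enumerate}
\end{theorem}

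\begin{proof}
Proposition~\ref{prop:construction}(i), with \(n=\lfloor k/2\rfloor\), and
Euler's formula give \(\limsup k\eps_k\le5\pi^2/12\). For the reverse
inequality, it is enough to consider small polyhedra \(P=P_k\) with
\(f_1\le k\) and \(\eps(P)\to0\). Then \(\Scal(P)\to\pi\), and
Theorem~\ref{thm:deficit} and \eqref{eq:cs} give
\begin{equation}\label{eq:chain}
(2+o(1))\eps(P)\ge\frac{\Scal(P)^2}{N(P)}
+\sum_T\frac{(|T|-\lambda R(T))^2}{R(T)}+\frac12\int_{\partial P}\sigma\,dS.
\end{equation}
By \eqref{eq:edges} and Lemma~\ref{lem:gap}, \(N(P)\le\frac65k+O(1)\). The
first term on the right is therefore at least \((5\pi^2/6-o(1))/k\), which
proves (i).

Assume now that \(k\eps(P)\to5\pi^2/12\). Then \eqref{eq:chain} forces
\(N(P)=(\frac65+o(1))k\), and its last two terms are \(o(1/k)\). Using
\eqref{eq:edges} and \(R<1\), we obtain \(f_1=k-o(k)\), \(k\lambda\to5\pi/6\)
and
\begin{equation}\label{eq:small}
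\sum_T\Bigl(\Gamma(T)+\bigl(k|T|-k\lambda R(T)\bigr)^2\Bigr)=o(k),
\qquad
\int_{\partial P}k\sigma\,dS\to0.
\end{equation}
By Markov's inequality, the summands in \eqref{eq:small} are uniformly
\(o(1)\) outside a set of \(o(k)\) sectors. Call the sectors outside this set
good. By Lemma~\ref{lem:gap}, a good sector has base angles \(\pi/4+o(1)\) and
area \((\pi/2+o(1))/k\), and neither endpoint of its base has degree \(3\).

Call a face good if all its sectors are good. Since the apex angles of a face
add up to \(2\pi\), a good face has exactly four sectors, and it is as
described in (ii). There are \(o(k)\) other faces, each containing at most four
good sectors. Together they have \(o(k)\) sectors and hence \(o(k)\) vertices.
The number of good faces is therefore \((2f_1-o(k))/4=k/2+o(k)\). This proves
(ii) and the formula for \(f_2\), and Euler's formula gives the one for
\(f_0\).

We turn to (iii). Call a vertex \(a\) good if all faces containing it are good.
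There are \(k/2+o(k)\) good vertices. Each has degree exactly \(4\), because
its face angles are \(\pi/2+o(1)\) and add up to less than \(2\pi\). Its cell
\(\{X=a\}\) consists of eight half sectors and has area \((2\pi+o(1))/k\). In
particular, the cells of the good vertices cover \(\partial P\) up to area
\(o(1)\).

A path on \(\partial P\) from a good vertex \(a\) to another vertex must reach
the boundary of the union of the four faces at \(a\). It therefore has length
at least \((1-o(1))\sqrt{2\pi/k}\). On the other hand, radial projection of a
great circle arc and \eqref{eq:radial} show that any two boundary points are
joined on \(\partial P\) by a path at most twice as long as their distance.
Thus, for large \(k\),
\begin{equation}\label{eq:separation}
|a-a'|\ge k^{-1/2}\qquad\text{for distinct good vertices }a,a'.
\end{equation}

On a good face \(F\), each \(\mu_x\) is \(1/4+o(1)\). Hence
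\(p_x(y)\ge\alpha_0(y)/5\), where \(\alpha_0\) is the barycentric coordinate of
Definition~\ref{def:kernels}. For \(y\in F\), set
\[
B(y)=k\sum_x\bigl(1-|X(\Theta y)-x|^2\bigr),
\]
with the sum over the four vertices of \(F\). Every summand is nonnegative, so
\(\alpha_0B\le5k\sigma\). The set \(\{\alpha_0\le s\}\) occupies at most a
fraction \(2s\) of each face. By \eqref{eq:small}, \(B\) therefore tends to
zero in measure. Since the Jacobian of \(\Theta\) tends uniformly to \(1\), the
union of the good faces has a subset \(G\) of area \(\pi-o(1)\) on which
\(B=o(1)\) uniformly and \(X(\Theta y)\) is a good vertex. After discarding
\(o(k)\) further faces, we have \(|F\setminus G|=o(1/k)\) uniformly for the
remaining good faces.

Fix such a face \(F\), with vertices \(x_1,\ldots,x_4\) in cyclic order. Let
\(a,a'\) be two values of \(X\circ\Theta\) on \(F\cap G\). All eight numbers
\(|a-x_i|^2\) and \(|a'-x_i|^2\) equal \(1-o(1/k)\). Taking differences gives
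\[
\langle a-x_1,x_i-x_1\rangle=O(1/k),\qquad
\langle a-a',x_i-x_1\rangle=o(1/k)\qquad(i=2,4).
\]
The vectors \(x_2-x_1\) and \(x_4-x_1\) are nearly orthogonal, with lengths of
order \(k^{-1/2}\). So the components of \(a-x_1\) and \(a'-x_1\) parallel to
\(F\) are \(O(k^{-1/2})\) and differ by \(o(k^{-1/2})\). Their normal
components have length \(1-O(1/k)\) and point to the same side of \(F\), since
\(a,a'\in P\). Thus \(|a-a'|=o(k^{-1/2})\), and \eqref{eq:separation} gives
\(a=a'\).

Let \(a(F)\) be this common value. It satisfies the distance estimate in (iii).
The set \(\Theta(F\cap G)\) lies in the cell of \(a(F)\), and both have area
\((2\pi+o(1))/k\). Since \(\Theta\) is injective, one cell cannot contain the
sets arising from two different faces when \(k\) is large. Hence
\(F\mapsto a(F)\) is injective.
\end{proof}

\subsection{Counting vertices and faces}

The square construction remains asymptotically optimal when vertices are
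charged somewhat more than faces. It ceases to be optimal when only the
vertices are counted.

\begin{theorem}\label{thm:vertices}
For fixed \(\omega\in[1/2,1]\), let \(\eps_n(\omega)\) be the infimum of
\(\eps(P)\) over small polyhedra with \(\omega f_0+(1-\omega)f_2\le n\). Put
\(\eps_n'=\eps_n(1)\).
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.4\baselineskip]
\item \emph{Weighted counts:} if \(1/2\le\omega\le2-15\sqrt3/22\), then
\[
\lim_{n\to\infty}n\eps_n(\omega)=\frac{5\pi^2}{24}.
\]

\item \emph{Vertex count:}
\[
1.7411\ldots=\frac{11\pi^2}{36\sqrt3}\le\liminf_{n\to\infty}n\eps_n'
\le\limsup_{n\to\infty}n\eps_n'\le\frac{\pi^2}{3\sqrt3}=1.8994\ldots.
\]

\item \emph{Loss of the square pattern:} if \(P_n\) are small polyhedra with at
most \(n\) vertices and \(\eps(P_n)=\eps_n'+o(1/n)\), then \(P_n\) has more
than \(1.45n\) faces for all large \(n\).
\end{enumerate}
\end{theorem}

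\begin{proof}
The upper bounds in (i) and (ii) come from
Proposition~\ref{prop:construction}. Along any sequence of small polyhedra with
\(\eps(P)\to0\), Theorem~\ref{thm:deficit}, \eqref{eq:cs} and
\eqref{eq:weighted} give
\begin{equation}\label{eq:final}
\bigl(\omega f_0+(1-\omega)f_2\bigr)\eps(P)\ge\frac{5\pi^2}{24}-o(1)
\qquad\Bigl(\frac12\le\omega\le\omega_0\Bigr).
\end{equation}
This proves (i). Since \(f_2\le2f_0\),
\[
\omega_0f_0+(1-\omega_0)f_2\le(2-\omega_0)f_0=\frac{15\sqrt3}{22}f_0,
\]
and \eqref{eq:final} gives the lower bound in (ii). For the polyhedra in (iii),
\eqref{eq:final} and the upper bound in (ii) give
\[
\omega_0+(1-\omega_0)\frac{f_2}n\ge\frac{5\sqrt3}8-o(1).
\]
Hence
\[
\liminf_{n\to\infty}\frac{f_2}n\ge1+\frac{5\sqrt3/8-1}{15\sqrt3/22-1}>1.456.
\qedhere
\]
\end{proof}

\begin{remark}
In the triangular construction, only about half of the faces have an opposite
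vertex. The other half carry a positive slack \(\sigma\), which we discarded in
\eqref{eq:final}. We do not know whether that construction is asymptotically
optimal, that is, whether \(n\eps_n'\to\pi^2/(3\sqrt3)\). A proof along the
present lines would need a lower bound for the slack that takes both sides of
the polyhedron into account.
\end{remark}

\end{document}
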